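# A Short Proof of the Coverage Guarantee for Distributionally Robust Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Robust Domain Adaptation (DRDA) minimizes the worst-case risk over a Maximum Mean Discrepancy (MMD) ball around a re-weighted source sample. Its main guarantee, due to Awad and Atia, is that a ball of explicit radius contains the target distribution with high probability. The existing arguments for this radius rest on McDiarmid's inequality. In this paper, we give a short proof from first principles. We append one coordinate to the partial sums of the sample, so that their length does not increase on average and each observation affects it by a bounded amount. A single induction then gives the theorem. The proof needs no Doob martingale and no separate bound on the expected MMD. It also covers weights fitted to the target sample and recovers the DRDA generalization bound.

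## I. Introduction

A model trained on a source distribution is often deployed on a different target distribution, for which no labels are available. *Instance weighting* addresses this by re-weighting the source sample to resemble the target [2]. *Distributionally Robust Optimization* (DRO) guards against the remaining sampling error by minimizing the worst-case risk over a set of distributions, such as an MMD ball [3, 4]. Awad and Atia [1] combine the two. Their main result [1, Theorem 2] gives a radius for which the ball around the weighted source sample contains the target distribution with probability at least $1-\delta$.

Three approaches to such a bound are available. The *two-sample* approach of [1] passes through the empirical target distribution. It adds a deviation bound of Huang et al. [2] to one of Tolstikhin et al. [5]. Each is invoked at level $\delta$, so the argument as written gives confidence $1-2\delta$.

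The *one-sample* approach is the simplest earlier proof we know. It applies [5, Proposition A.1], or equivalently [1, Lemma 1], with the true density ratio as the weight, and obtains a smaller radius. It bounds the expected MMD, verifies a bounded-differences condition, and invokes McDiarmid's inequality [6]. That inequality is in turn proved by constructing the Doob martingale of the statistic and bounding the conditional range of its increments.

The *vector martingale* approach uses the inequality of Pinelis [7] or the gradient descent argument of Rakhlin and Sridharan [8, Section 1]. Both require bounds on the centered summands. Applied as stated, they replace the weight bound $B$ by $B+1$, and so miss the radius of [1] when the target sample is large and $\delta$ is small.

Here, we work with one explicit quantity. If $S_j$ is the $j$-th centered partial sum of $n$ vectors in the unit ball, this quantity is $\sqrt{\|S_j\|^2+n-j}$. The function is borrowed from online learning, where it is the conditional value of the linear game of Abernethy et al. [9]; see also McMahan and Orabona [10]. The link between such potentials and tail bounds is developed in [8] and, through Burkholder's method, in [11]. Integrating out one variable at a time in an exponential moment goes back to Hoeffding [12] and Azuma [13]. Our step is to apply Hoeffding's one-variable lemma to the potential itself, in a way that loses nothing to centering. We are not aware of an earlier proof along these lines. The resulting concentration bound is known, and only its proof is claimed as new.

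This paper makes three contributions.

1. We prove [1, Theorem 2] for all values of its parameters, without citing any concentration result.
2. We show that the radius of [1] also gives confidence $1-\delta$ for any weights that match the target sample at least as well as the true ones.
3. We deduce the generalization bound [1, Theorem 4], for every bounded kernel.

## II. Background

### A. Notation

We write $\zeta=(x,y)$ for an input and its label. Let $k$ be a positive definite kernel with Reproducing Kernel Hilbert Space $\mathcal H$ and feature map $\phi$, where $\|\phi(\zeta)\|\le\sqrt M$ for some $M>0$. The kernel may depend on $x$ alone, and it need not be characteristic. As usual, $\phi$ is strongly measurable, so that every finite measure $\mathbf Q$ has an embedding mean $\mu_{\mathbf Q}=\int\phi\,d\mathbf Q$. The MMD is
$$d_m(\mathbf Q,\mathbf P)=\|\mu_{\mathbf Q}-\mu_{\mathbf P}\|.$$

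### B. Domain Adaptation (DA)

The source sample $\zeta_1,\dots,\zeta_{n_s}$ is i.i.d. from $\mathbf P_s$. The target sample $\zeta'_1,\dots,\zeta'_{n_t}$ is i.i.d. from $\mathbf P_t$ and has empirical distribution $\hat{\mathbf P}_t$. We assume $\mathbf P_t\ll\mathbf P_s$ and let $w=d\mathbf P_t/d\mathbf P_s$ be the density ratio. As in the proof of [1, Theorem 2], the weighted source measure is
$$\hat{\mathbf P}_{t'}=\frac1{n_s}\sum_{i=1}^{n_s}w(\zeta_i)\,\delta_{\zeta_i}.$$

### C. Distributionally Robust Optimization (DRO)

Let $l_h$ be the loss of a decision function $h$. Given a radius $\epsilon_{t'}$, the robust problem of [1] minimizes $\sup_{\mathbf Q\in\Omega_{t'}}\mathbb E^{\mathbf Q}[l_h]$ over $h$, where
$$\Omega_{t'}=\{\text{probability measures }\mathbf Q:\ d_m(\mathbf Q,\hat{\mathbf P}_{t'})\le\epsilon_{t'}\}$$
is the ambiguity set.

## III. The DRDA Coverage Guarantee

This section contains the whole proof. We begin with Hoeffding's lemma [12] and include its standard proof.

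**Lemma 1.** *Let $Y$ be a real random variable with $|Y-a|\le c$ for constants $a$ and $c$. Then $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2c^2/2}$ for all $\lambda\in\mathbb R$.*

*Proof.* The function $\psi(\lambda)=\log\mathbb Ee^{\lambda Y}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EY$. Its second derivative is the variance of $Y$ under the law re-weighted by $e^{\lambda Y-\psi(\lambda)}$. A variance is at most the second moment about $a$, so $\psi''\le c^2$. Taylor's formula gives the claim. ∎

The next lemma is the key step. Its hypothesis bounds the vectors before they are centered.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent random vectors in a Hilbert space $\mathcal H$, with $\|Z_i\|\le c_i$ and $\sigma=(\sum_ic_i^2)^{1/2}>0$. Then $T=\|\sum_i(Z_i-\mathbb EZ_i)\|/\sigma$ satisfies*
$$\mathbb Ee^{\lambda T}\le e^{\lambda+\lambda^2/2}\qquad\text{for all }\lambda\ge0.\tag{1}$$

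*Proof.* Rescale so that $\sigma=1$. Put
$$S_j=\sum_{i\le j}(Z_i-\mathbb EZ_i),\qquad r_j=\Big(\sum_{i>j}c_i^2\Big)^{1/2},\qquad V_j=\sqrt{\|S_j\|^2+r_j^2},$$
so that $V_0=1$ and $V_n=T$. Fix $Z_1,\dots,Z_{j-1}$, and let $\mathbb E_j$ average over $Z_j$ alone. Expanding the square gives
$$(\mathbb E_jV_j)^2\le\mathbb E_jV_j^2=\|S_{j-1}\|^2+\mathbb E\|Z_j\|^2-\|\mathbb EZ_j\|^2+r_j^2\le V_{j-1}^2.\tag{2}$$
Moreover, $V_j$ is the length of $(S_{j-1}-\mathbb EZ_j,\,r_j)+(Z_j,0)$ in $\mathcal H\oplus\mathbb R$. The first vector is fixed. If $a$ is its length, the triangle inequality gives
$$|V_j-a|\le c_j.\tag{3}$$
By (2), (3) and Lemma 1,
$$\mathbb E_je^{\lambda V_j}\le e^{\lambda V_{j-1}+\lambda^2c_j^2/2}.$$
Applying this for $j=n,\dots,1$ gives (1). ∎

We can now prove the main theorem of [1].

**Theorem 3.** *Let $w\in[0,B]$ and $\delta\in(0,1)$, and take*
$$\epsilon_{t'}=\sqrt M\left(\sqrt{\frac{B^2}{n_s}+\frac1{n_t}}+\sqrt{\frac1{n_t}}\right)\left(1+\sqrt{2\log\frac1\delta}\right).\tag{4}$$
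*With probability at least $1-\delta$,*
$$d_m(\mathbf P_t,\hat{\mathbf P}_{t'})\le B\sqrt{\frac M{n_s}}\left(1+\sqrt{2\log\frac1\delta}\right)\le\epsilon_{t'}.\tag{5}$$
*On this event, $\mathbf P_t\in\Omega_{t'}$, and $\mathbb E^{\mathbf P_t}[l_h]\le\sup_{\mathbf Q\in\Omega_{t'}}\mathbb E^{\mathbf Q}[l_h]$ for all $h$ simultaneously.*

*Proof.* Apply Lemma 2 with $Z_i=w(\zeta_i)\phi(\zeta_i)/n_s$ and $c_i=B\sqrt M/n_s$. We have
$$\sum_iZ_i=\mu_{\hat{\mathbf P}_{t'}},\qquad\sum_i\mathbb EZ_i=\int w\phi\,d\mathbf P_s=\mu_{\mathbf P_t}.$$
Hence $d_m(\mathbf P_t,\hat{\mathbf P}_{t'})=\sigma T$ with $\sigma=B\sqrt{M/n_s}$. For $\lambda=\sqrt{2\log(1/\delta)}$, Markov's inequality and (1) give
$$\Pr[T>1+\lambda]\le e^{-\lambda(1+\lambda)}e^{\lambda+\lambda^2/2}=\delta.\tag{6}$$
This proves the first inequality in (5). The second follows by dropping the terms $1/n_t$ from (4). On this event $\mathbf P_t\in\Omega_{t'}$, so its risk is one of the values in the supremum. ∎

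Compared with the one-sample approach written out in full, this proof retains Lemma 1, the iteration and Markov's inequality. The single-summand facts (2) and (3) replace the bound on the expected MMD and the bounded-differences check. The remaining part of that approach, which constructs the Doob martingale and transfers bounded differences to its increments, is no longer needed. The term $1$ in the radius, which used to come from the expected MMD, is now the initial value $V_0$.

## IV. Estimated Weights

The density ratio is usually unknown, and Kernel Mean Matching (KMM) [2] estimates it. This section extends the guarantee to such estimates. It is not needed for Theorem 3.

For any fixed function $\hat w\in[0,B]$, the proof above gives (5) with $\hat w$ in place of $w$ and $\hat w\mathbf P_s$ in place of $\mathbf P_t$. This is [1, Lemma 1]. Suppose that $\hat w$ solves the population KMM problem of [1], which minimizes $d_m(\hat w\mathbf P_s,\mathbf P_t)$. Since $w$ is feasible, the minimum is zero, and Theorem 3 holds unchanged for $\hat w$.

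Weights that depend on the samples are covered by the following result.

**Theorem 4.** *In the setting of Theorem 3, let the two samples be independent. With probability at least $1-\delta$,*
$$d_m(\hat{\mathbf P}_{t'},\hat{\mathbf P}_t)+d_m(\hat{\mathbf P}_t,\mathbf P_t)\le\epsilon_{t'}.\tag{7}$$
*On this event, $d_m(\nu,\mathbf P_t)\le\epsilon_{t'}$ for every finite measure $\nu$ with $d_m(\nu,\hat{\mathbf P}_t)\le d_m(\hat{\mathbf P}_{t'},\hat{\mathbf P}_t)$.*

*Proof.* Apply Lemma 2 to the $n_s+n_t$ vectors $w(\zeta_i)\phi(\zeta_i)/n_s$ and $-\phi(\zeta'_j)/n_t$, whose means sum to zero. Apply it again to the vectors $\phi(\zeta'_j)/n_t$ alone. The left side of (7) is then $\sigma_1T_1+\sigma_2T_2$, where $T_1$ and $T_2$ satisfy (1) and
$$\sigma_1=\sqrt{M\Big(\frac{B^2}{n_s}+\frac1{n_t}\Big)},\qquad\sigma_2=\sqrt{\frac M{n_t}}.$$
By convexity of the exponential, $T=(\sigma_1T_1+\sigma_2T_2)/(\sigma_1+\sigma_2)$ also satisfies (1). Thus (6) gives (7). The last claim follows from the triangle inequality. ∎

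In particular, the ambiguity set may be centered at the source sample weighted by any minimizer of the empirical MMD over $[0,B]^{n_s}$. If further constraints are imposed on the weights, the conclusion holds on the event (7) whenever the true weights are feasible. The bound (7) also shows that the two-sample argument of [1] is valid at its stated confidence $1-\delta$.

## V. Generalization Bound

We now turn to regression with a kernel on the inputs, a labeling function $g$ and the loss $l_h=(h-g)^2$. Write $R_t=\mathbb E^{\mathbf P_t}[l_h]$ and $\hat R_s=\frac1{n_s}\sum_il_h(x_i)$. Following Staib and Jegelka [3], who treat the Gaussian case, we pass to the squared kernel.

**Theorem 5.** *Let $w\in[0,B]$, $\delta\in(0,1)$ and $\|g\|_{\mathcal H}\le\eta$. With probability at least $1-\delta$, every $h$ with $\|h\|_{\mathcal H}\le\eta$ satisfies*
$$R_t\le B\hat R_s+4\eta^2\frac{BM}{\sqrt{n_s}}\left(1+\sqrt{2\log\frac1\delta}\right).\tag{8}$$

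*Proof.* The proof of (5) applies to any bounded feature map. Use $\Phi(x)=\phi(x)\otimes\phi(x)\in\mathcal H\otimes\mathcal H$, which has norm at most $M$. For $f=h-g$, we have $l_h(x)=\langle f\otimes f,\Phi(x)\rangle$ and $\|f\otimes f\|=\|f\|^2\le4\eta^2$. On the event (5) for $\Phi$, the Cauchy–Schwarz inequality bounds
$$R_t-\frac1{n_s}\sum_iw(\zeta_i)l_h(x_i)=\Big\langle f\otimes f,\int\Phi\,d(\mathbf P_t-\hat{\mathbf P}_{t'})\Big\rangle$$
by the last term of (8). The weighted sum on the left is at most $B\hat R_s$. ∎

For the Gaussian kernel $M=1$, and (8) implies [1, Theorem 4].

## VI. Conclusion and Future Work

We proved the DRDA coverage guarantee by following the length of a partial sum with one added coordinate. The argument uses an expansion of a square, the triangle inequality and a one-variable exponential bound. The same lemma handles KMM weights and gives the generalization bound.

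The algorithm of [1] also optimizes the weights jointly with the decision function. Such weights need not match the target sample as well as the true ones, so neither the proof in [1] nor Theorem 4 covers them in general. Determining the best radius for them is a natural next step.
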